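# Büchi automata with spatial constraints on $j$-connected regions: emptiness in $\mathbb R^d$ is undecidable exactly when $2\le d\le 2j+2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Büchi automata with RCC8 constraints describe evolving scenes whose objects are regions of arbitrary shape. We ask what happens to their emptiness problem when the objects must be in one piece, or simply connected, or balls. Let the objects be compact regions of $\mathbb R^d$ with $j$-connected interior. We show that emptiness is decidable if $d=1$ or $d\ge 2j+3$, and that nonemptiness is $\Sigma^1_1$-complete otherwise. For balls, nonemptiness is $\Sigma^1_1$-complete in every dimension $d\ge2$. Decidability rests on a realisation theorem: if $d\ge 2j+3$, every consistent countable RCC8 network has a solution by compact polyhedra of $\mathbb R^d$ with $j$-connected interiors. The lower bound stores counters in linking numbers. It needs only word automata, the relations DC and NTPP, and a number of objects that depends on $d$ alone.

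**Keywords:** Büchi automata, Qualitative spatial constraints, RCC8, Emptiness problem, Connectedness, Linking number.

## 1 Introduction

This work determines how the connectedness of the objects affects the emptiness problem for the automata of Isli (2020). Such an automaton reads an infinite tree of snapshots of a spatial scene and imposes RCC8 constraints on objects at nearby nodes. Its objects are arbitrary regions. A physical object, however, usually comes in one piece, and often has no holes. We therefore let the objects range over the compact regions of $\mathbb R^d$ whose interior is $j$-connected. Here $j=0$ means connected, $j=1$ means simply connected, and a ball qualifies for every $j$. Time remains discrete, and no continuity of motion is assumed.

Our first result (Theorem 1) is that the restriction cannot be detected when $d\ge 2j+3$: every consistent countable network is then realised by polyhedra with $j$-connected interiors. Renz (1998) proved this for finite networks and $j=0$. Lutz and Wolter (2006) realised countable networks in $\mathbb R^d$ by regions of unrestricted shape. Our proof separates a skeleton from its dual skeleton. This idea comes from the theory of Menger compacta and $UV^j$ maps, where the bound $2j+3$ also appears (Bestvina 1988; Ferry 1994). We have to combine it with prescribed tangencies, without ever moving a region that has been placed.

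Our second result (Theorem 2) is that nonemptiness is $\Sigma^1_1$-hard when $2\le d\le 2j+2$. Disjointness and containment then suffice to copy, increment and compare unbounded linking numbers in a scene of bounded size. Together, the two results give a complete classification (Corollary 2):

| Objects | Decidable | $\Sigma^1_1$-complete |
|---|---|---|
| connected interior | $d=1$, $d\ge3$ | $d=2$ |
| simply connected interior | $d=1$, $d\ge5$ | $d=2,3,4$ |
| $j$-connected interior | $d=1$, $d\ge 2j+3$ | $2\le d\le 2j+2$ |
| balls | $d=1$ | $d\ge2$ |

Two ingredients of the lower bound are borrowed. Matoušek (1997) drew complexes inside $(\lceil d/2\rceil-1)$-connected sets to prove a Helly-type theorem. Complexes that force two spheres to link go back to van Kampen (1933) and Segal and Spież (1992). They serve as gadgets in (Freedman, Krushkal and Teichner 1994) and (Matoušek, Tancer and Wagner 2011).

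Our motivation is a gap between two lines of work. For unrestricted regions, temporal logics, description logics and automata with RCC8 constraints are decidable (Balbiani and Condotta 2002; Lutz and Miličić 2007), and optimal ExpTime bounds are now known (Borgwardt, De Bortoli and Koopmann 2024; Demri and Gu 2026). For static scenes, RCC8 remains decidable over discs in the plane (Schaefer, Sedgwick and Štefankovič 2003) and with connectedness predicates (Kontchakov, Pratt-Hartmann and Zakharyaschev 2014). The nearest undecidability results use operations that build new regions (Gabelaia et al. 2005; Kontchakov et al. 2013), or modalities that range over regions (Lutz and Wolter 2006). The automata considered here have neither.

## 2 Concrete domains

**Definition 1 (RCC8 network).** A *region* of a topological space is a nonempty set equal to the closure of its interior. Two regions $X,Y$ are related by exactly one of eight *atoms*:

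- DC if they are disjoint, and EC if they meet but their interiors do not;
- EQ if they are equal;
- NTPP if $X\subsetneq Y$ and $X\subseteq\operatorname{int}Y$, and TPP if $X\subsetneq Y$ and $X\not\subseteq\operatorname{int}Y$;
- the converses of NTPP and TPP;
- PO in the remaining case.

A *network*, or CSP, is a set of constraints $R(x,y)$, where $R$ is a union of atoms. It is *consistent* if it has a solution by regions of some topological space.

**Definition 2 (the domains).** A nonempty space is *$j$-connected* if, for $0\le i\le j$, every map of the sphere $S^i$ into it extends to the $(i+1)$-disc. For $d\ge1$ and $j\ge0$:

- $\mathrm{Reg}_{d,j}$ is the set of compact regions of $\mathbb R^d$ with $j$-connected interior;
- $\mathrm{Pol}_{d,j}$ is the set of polyhedra (finite unions of simplices) in $\mathrm{Reg}_{d,j}$;
- $\mathrm{Ball}_d$ is the set of piecewise linear (PL) $d$-balls in $\mathbb R^d$.

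Thus $\mathrm{Ball}_d\subseteq\mathrm{Pol}_{d,j}\subseteq\mathrm{Reg}_{d,j}$.

We use standard PL topology (Rourke and Sanderson 1972). A PL $d$-sphere minus a point is PL homeomorphic to $\mathbb R^d$. A regular neighbourhood in $\mathbb R^d$ of a PL ball of any dimension is a PL $d$-ball. General position gives the following fact.

**(GP)** Removing a closed polyhedron of dimension at most $d-j-2$ from a $j$-connected PL $d$-manifold, with or without boundary, leaves a $j$-connected space.

## 3 Automata

**Definition 3 (automaton, after Isli 2020).** Fix finite sets of directions, primitive concepts and features, and a set $\mathcal D$ of regions. The nodes of an *input tree over $\mathcal D$* are the words over the directions. Each node $u$ carries a set of primitive concepts and, for each feature $g$, a region $\langle u,g\rangle\in\mathcal D$. A constraint $R(w_1g_1,w_2g_2)$, where $w_1,w_2$ are words, holds at $u$ if $R(\langle uw_1,g_1\rangle,\langle uw_2,g_2\rangle)$ holds.

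A *Büchi alternating automaton* has finitely many states, an initial state, a set of accepting states and a transition function $\delta$. Each $\delta(q)$ is a disjunction of conjunctions of concept literals, constraints and moves $(e,q')$, where $e$ is a direction and $q'$ a state. The *look-ahead* is the greatest length of a word in a constraint.

A *run* starts with one copy of the automaton at the root, in the initial state. A copy in state $q$ at node $u$ picks a disjunct of $\delta(q)$ whose literals and constraints hold at $u$. For each move $(e,q')$ of that disjunct, it sends a copy in state $q'$ to $ue$. The run is *accepting* if every infinite history of copies visits accepting states infinitely often.

With one direction and one move per disjunct, we speak of a *nondeterministic word automaton*. The *nonemptiness problem over $\mathcal D$* asks whether a given automaton has an accepting run on some input tree over $\mathcal D$.

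The following lemma is an instance of a known method (Lutz and Miličić 2007; Demri and Gu 2026).

**Lemma 1.** *It is decidable whether an automaton accepts a tree over the regions of some topological space. Nonemptiness over the compact intervals of $\mathbb R$ of positive length is also decidable.*

**Proof:** RCC8 has two properties (Lutz and Miličić 2007). First, two finite consistent networks that specify an atom for every pair of their variables, and agree on their common variables, have a consistent union. Second, a countable network is consistent if all its finite parts are.

Let $h$ be the look-ahead. Call $\{\langle uw,g\rangle:|w|\le h\}$ the bag of $u$. Consider the trees in which every node is labelled by a set of concepts and a consistent complete atomic network on its bag, with neighbouring labels agreeing on common variables. Every input tree induces such a tree.

Conversely, the bags containing a given variable form a path. We can therefore add the bags one at a time, completing the network obtained so far and applying the first property. By the second property, the union of all the labels is consistent.

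The labels come from a computable finite alphabet and determine the truth of all constraints. So the question is the nonemptiness of an ordinary alternating Büchi tree automaton, which is decidable.

For intervals, label each node by the order type of the endpoints in its bag. Finite linear orders amalgamate, and every countable linear order embeds in $\mathbb Q$. ∎

**Remark 1.** We do not use the emptiness procedure of (Isli 2020). It identifies the variables of a leaf with those of an earlier node. It therefore rejects the automaton that demands $\mathrm{NTPP}(g,eg)$ forever, although this automaton accepts a growing sequence of concentric balls.

## 4 Realising a consistent CSP with $j$-connected polyhedra

Throughout this section, $d\ge 2j+3$. We work in the PL sphere $S^d$ and place the regions one at a time.

**Definition 4 (dual complement).** Let $A$ be a subcomplex of a complex $L$. Then $A^*$ is the subcomplex of the barycentric subdivision $L'$ spanned by the barycentres of the simplices not in $A$.

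Every point outside $A\cup A^*$ lies on a unique segment from $A$ to $A^*$ within a simplex of $L'$. Without its endpoint in $A$, this segment lies in a single open simplex of $L$.

**Lemma 2 (splitting lemma).** *Let $P^+,P^-\subseteq S^d$ be polyhedra with disjoint interiors, each empty or a region. Let $\mathcal W$ be a finite family of open sets with polyhedral complements. There is a PL function $f:S^d\to\mathbb R$ such that:*

1. *$f>0$ on $P^+\setminus P^-$, $f<0$ on $P^-\setminus P^+$, and $f=0$ on $P^+\cap P^-$;*
2. *every zero of $f$ lies in the closures of both $\{f>0\}$ and $\{f<0\}$;*
3. *for $W\in\mathcal W$, if $W\setminus P^-$ is $j$-connected then so is $W\cap\{f>0\}$, and if $W\setminus P^+$ is $j$-connected then so is $W\cap\{f<0\}$.*

**Proof:** *Removing the contact set.* Choose a triangulation $J$ of $S^d$ in which $P^+$, $P^-$ and the complements of the sets in $\mathcal W$ are subcomplexes, and $Z=P^+\cap P^-$ is a full subcomplex. Let $L=Z^*$, with underlying space $M$. It is the closed complement of a regular neighbourhood of $Z$, and so a PL $d$-manifold.

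Sliding along segments gives a deformation retraction $\rho:S^d\setminus Z\to M$ that moves each point within its open simplex of $J$. It thus preserves membership in $P^+$, in $P^-$ and in each $W$. The sets $P^+\cap M$ and $P^-\cap M$ are disjoint full subcomplexes of $L$.

*Splitting $M$.* Let $R$ consist of the simplices of $L$ that miss $P^-$. Let $A\subseteq R$ be the union of $P^+\cap M$ and the $(j+1)$-skeleton of $R$. From now on, dual complements are taken in $L$. Let $g$ be $1$ on $A$, be $-1$ on $A^*$, and be linear on the simplices of $L'$. In particular, $g=-1$ on $P^-\cap M$.

Fix $W\in\mathcal W$ and put $V=W\cap M$. This set is open in $M$ and is a union of open simplices of $L$. Reparametrising the segments from $A$ to $A^*$ gives homeomorphisms
$$V\cap\{g<0\}\cong V\setminus A,\qquad V\cap\{g>0\}\cong V\setminus A^*.$$

The set $V\setminus A$ is obtained from $V\setminus P^+$ by removing a polyhedron of dimension at most $j+1\le d-j-2$. By (GP), it is $j$-connected if $V\setminus P^+$ is.

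For the other side, we first show that $V\setminus R^*\cong V\setminus P^-$. A point of $M$ outside $R\cup P^-$ is uniquely $(1-t)r+tq$ within a simplex of $L$, with $r\in R$ and $q\in P^-$. It avoids $R^*$ exactly when all the vertices with largest barycentric coordinate belong to $R$. Writing $\|\cdot\|$ for the largest coordinate, this means
$$t<t_0:=\frac{\|r\|}{\|r\|+\|q\|}.$$
Replacing $t$ by $t/t_0$, and fixing $R$, gives a homeomorphism $M\setminus R^*\to M\setminus P^-$. It preserves open simplices, and so preserves $V$.

Next, a simplex of $A^*$ that is not in $R^*$ corresponds to a chain of simplices whose least member is in $R$ but not in $A$. That member has dimension at least $j+2$, so the simplex has dimension at most $d-j-2$. By (GP), $V\setminus A^*$ is $j$-connected if $V\setminus P^-$ is.

*Extending to the sphere.* Put $f=0$ on $Z$ and $f=g$ on $M$, and extend linearly along the segments from $Z$ to $M$. This function is PL and satisfies 1. The retraction $\rho$ preserves its sign. Hence the four sets mentioned in 3 deformation retract onto their intersections with $M$, and 3 follows.

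It remains to check 2. A zero of $g$ lies inside a segment along which $g$ changes sign, which settles the zeros outside $Z$. A point of $Z$ is a limit of interior points of $P^+$. These are not in $P^-$, so $f$ is positive at them. The same argument applies to $P^-$. ∎

**Theorem 1.** *If $d\ge 2j+3$, every consistent countable RCC8 network has a solution in $\mathrm{Pol}_{d,j}$.*

**Proof:** Let $Y_1,Y_2,\ldots$ be the distinct regions of a solution in a space $Y$. Add two isolated points $y_0,y_1$ to the space, and put $Y_0=Y\cup\{y_0\}$.

*Sides and types.* A *side* is a symbol $+i$ or $-i$, with *index* $i\ge0$. Let $Y_{+i}=Y_i$, and let $Y_{-i}$ be the closure of its complement. These sets are nonempty and pairwise distinct, since $y_1$ lies in exactly the negative ones. For sides $\alpha,\beta$ with different indices, write

- $\alpha\mid\beta$ if $Y_\alpha$ and $Y_\beta$ have disjoint interiors, or equivalently $Y_\alpha\subseteq Y_{-\beta}$;
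- $\alpha\parallel\beta$ if $Y_\alpha$ and $Y_\beta$ are disjoint.

These relations, for the four choices of signs, determine the atom between two distinct regions. They satisfy:

(C) If $\alpha\mid\zeta$ and $\beta\mid-\zeta$, then $\alpha\mid\beta$. If moreover $\alpha\parallel\zeta$, then $\alpha\parallel\beta$.

Indeed, $Y_\alpha\subseteq Y_{-\zeta}$ and $Y_\beta\subseteq Y_\zeta$. The indices of $\alpha$ and $\beta$ differ, because $\beta=\alpha$ would make $Y_\alpha$ empty and $\beta=-\alpha$ would give $Y_\alpha=Y_{-\zeta}$.

A *$t$-type* is a set containing one side of each index $i<t$, with no two members related by $\mid$. Two $t$-types $s,s'$ are *compatible* if there are no $\alpha\in s$ and $\beta\in s'$ with $\alpha\parallel\beta$. Every type is compatible with itself.

*The invariant.* At stage $t$ we have a polyhedron $X_\alpha\subseteq S^d$ for every side of index less than $t$. It is the closure of its interior $U_\alpha$, and $U_\alpha=S^d\setminus X_{-\alpha}$. We maintain three conditions.

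- (I1) If $\alpha\mid\beta$ then $U_\alpha\cap U_\beta=\emptyset$. If $\alpha\parallel\beta$ then $X_\alpha\cap X_\beta=\emptyset$.
- (I2) Every compatible pair $(s,s')$ of $t$-types has a *wall*. This is a PL embedded cube $[-1,1]^d$ whose open upper half lies in $\bigcap_{\alpha\in s}U_\alpha$ and whose open lower half lies in $\bigcap_{\alpha\in s'}U_\alpha$.
- (I3) Every intersection of sets $U_\alpha$, including the intersection $S^d$ of none of them, is empty or $j$-connected.

The conditions hold at stage $0$. Observe that the trace of $U_\alpha$ on the interior of a wall for $(s,s')$ is the whole interior if $\alpha$ belongs to both types. It is empty if $\alpha$ belongs to neither, and is one open half otherwise.

*The next stage.* Let $\zeta=+t$, and start with
$$P_0^+=\bigcup_{\beta\,\mid\,-\zeta}X_\beta,\qquad P_0^-=\bigcup_{\alpha\,\mid\,\zeta}X_\alpha ,$$
where the unions range over the sides already placed. By (C) and (I1), these sets have disjoint interiors.

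Each compatible pair $(\hat s,\hat s')$ of $(t+1)$-types restricts to a compatible pair $(s,s')$ of $t$-types. Choose for it a small cube in the interior of a wall for $(s,s')$, parallel to the wall and centred on its middle hyperplane. Make all these small cubes pairwise disjoint. Add the closed upper half of the small cube to $P_0^+$ if $\zeta\in\hat s$, and to $P_0^-$ otherwise. Treat the lower half in the same way according to $\hat s'$. Call the results $P^+$ and $P^-$.

Suppose that an upper half is added to $P^+$.

- If $\alpha\mid\zeta$, then $\alpha\notin s$, so the interior of the half misses $X_\alpha$.
- If $\alpha\parallel\zeta$, then also $\alpha\notin s'$ by compatibility, so the whole small cube misses $X_\alpha$.

The other cases are symmetric. Hence $P^+$ and $P^-$ have disjoint interiors. Together with (C) and (I1), we also obtain
$$\alpha\parallel\zeta\ \Rightarrow\ X_\alpha\subseteq P^-\setminus P^+,\qquad \beta\parallel-\zeta\ \Rightarrow\ X_\beta\subseteq P^+\setminus P^-.\tag{1}$$

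Apply Lemma 2, with $\mathcal W$ the family of intersections in (I3). Put $X_\zeta=\{f\ge0\}$ and $X_{-\zeta}=\{f\le0\}$. By item 2 of the lemma, these are the closures of their interiors $\{f>0\}$ and $\{f<0\}$. Item 1 and (1) give (I1). The small cubes are the walls required by (I2).

For (I3), by item 3 and symmetry, it suffices to show that $W\setminus P^-$ is empty or $j$-connected for each $W\in\mathcal W$. The set
$$W_0=W\setminus P_0^-=W\cap\bigcap_{\alpha\mid\zeta}U_{-\alpha}$$
belongs to $\mathcal W$, and $W\setminus P^-$ is obtained from it by removing halves of small cubes. Near a small cube, $W_0$ is everything, nothing, or an open half-space. In the first case we remove at most a box, which up to homeomorphism is the removal of a point. In the last case we remove at most a box resting on the bounding hyperplane, and a radial stretch shows that the homeomorphism type does not change. So (GP) gives (I3).

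*The relations are the right ones.* It remains to prove the converses of (I1). Let $\alpha,\beta$ have different indices, both less than $t$. For each choice $s$ of one side per index below $t$, put $V_s=\bigcap_{\gamma\in s}\operatorname{int}Y_\gamma$. If $V_s\neq\emptyset$, then $s$ is a type. The finitely many sets $V_s$ have dense union, so $Y_\alpha$ is the union of the closures of the $V_s$ with $\alpha\in s$. In particular, every side belongs to a type, and every $U_\alpha$ is nonempty by (I2).

If $\alpha\mid\beta$ fails, some type $s$ contains both $\alpha$ and $\beta$. A wall for $(s,s)$ shows that $U_\alpha$ meets $U_\beta$.

If $\alpha\parallel\beta$ fails, some point lies in the closures of both $V_s$ and $V_{s'}$, where $\alpha\in s$ and $\beta\in s'$. These types are compatible, and the centre of their wall lies in $X_\alpha\cap X_\beta$.

Thus the $X_{+i}$ stand in the same atomic relations as the $Y_i$, and their interiors are $j$-connected by (I3). For $i\geq1$ we have $+i\parallel-0$. Deleting a point of $U_{-0}$ therefore places all these polyhedra in $\mathbb R^d$. ∎

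**Corollary 1.** *If $d\ge2j+3$, nonemptiness over $\mathrm{Pol}_{d,j}$ and over $\mathrm{Reg}_{d,j}$ is decidable, and has the same answer as over unrestricted regions.*

**Proof:** An input tree contains countably many regions, and acceptance depends on them only through their RCC8 relations. Apply Theorem 1 and Lemma 1. ∎

## 5 The emptiness problem in dimensions $2\le d\le 2j+2$

Fix $d\ge2$, and put $m=\lfloor d/2\rfloor$ and $n=\lceil d/2\rceil$. The condition $d\le2j+2$ says that $j\ge n-1$. We first show that networks can describe maps of $n$-dimensional complexes.

**Definition 5 (pattern and drawing).** A *pattern* is a locally finite simplicial complex $\Gamma$ of dimension at most $n$ in which some pairs of simplices are declared *apart*. Each simplex is apart from finitely many others. Declaring two subcomplexes apart means declaring each simplex of one apart from each simplex of the other.

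A *drawing* is a continuous map $f:\Gamma\to\mathbb R^d$ under which simplices that are apart have disjoint images. It is *tame* if the image of each simplex is a PL ball of some dimension.

The network $N(\Gamma)$ has the simplices of $\Gamma$ as its variables. It contains $\mathrm{NTPP}(\sigma,\tau)$ when $\sigma$ is a proper face of $\tau$, and $\mathrm{DC}(\sigma,\tau)$ when $\sigma$ and $\tau$ are apart.

**Lemma 3.** *(a) If $\Gamma$ has a tame drawing, then $N(\Gamma)$ has a solution in $\mathrm{Ball}_d$. (b) If $N(\Gamma)$ has a solution in $\mathrm{Reg}_{d,n-1}$, then $\Gamma$ has a drawing.*

**Proof:** (a) Choose $\varepsilon_\sigma>0$ smaller than half the distance from $f(\sigma)$ to the image of any simplex apart from $\sigma$. Proceed by decreasing dimension. Let $X_\sigma$ be a regular neighbourhood of $f(\sigma)$ that lies within distance $\varepsilon_\sigma$ of it, and inside $\operatorname{int}X_\tau$ for each of the finitely many $\tau\supsetneq\sigma$.

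(b) Define $f$ by increasing dimension so that $f(\sigma)\subseteq\operatorname{int}X_\sigma$. When $\sigma$ is reached, the NTPP constraints give $f(\partial\sigma)\subseteq\operatorname{int}X_\sigma$. This set is $(n-1)$-connected, so $f$ extends over $\sigma$. ∎

For an $m$-cycle $z$ and a reduced $(n-1)$-cycle $z'$ with disjoint images in $\mathbb R^d$, the *linking number* $\mathrm{lk}(z,z')$ is the intersection number of $z$ with any $n$-chain bounded by $z'$. It is bilinear, and it vanishes when $z'$ bounds in the complement of $z$.

A counter will be represented by the hand of a dial, wound into a spiral. The planar case, in which the spheres $Z_1,Z_2$ below are empty, shows the whole mechanism.

**Definition 6 (dial and frame).** The *dial* $D$ is the PL 2-sphere obtained from the flat cylinder $(\mathbb R/\mathbb Z)\times[0,1]$ by adding a cone with apex $p$ on the lower circle and a cone with apex $q$ on the upper circle $O$. Put $a=(0,0)$, $b=(0,1)$ and $b'=(\frac12,1)$. The two arcs of $O$ from $b$ to $b'$ are $O^+=[0,\frac12]\times\{1\}$ and $O^-=[-\frac12,0]\times\{1\}$. For $r\in\frac12\mathbb Z$, let
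$$\gamma_r=\{(rs,s):0\le s\le1\}.$$
This arc runs from $a$ to $b$ if $r$ is an integer, and from $a$ to $b'$ otherwise. Let $w_{r,\theta}$ be the arc from $p$ to $q$ that consists of $\{(rs+\theta,s):0\le s\le1\}$ and two cone segments.

Let $Z_1,Z_2$ be PL spheres of dimensions $m-2$ and $n-2$, where dimension $-1$ means empty. The join $S=D*Z_1*Z_2$ is a PL $d$-sphere. It contains the $m$-sphere $T=O*Z_1$, with hemispheres $T^\pm=O^\pm*Z_1$, and the $(n-1)$-sphere $\Lambda=\{p,q\}*Z_2$.

There is a PL homeomorphism $D\cong\{p,q\}*O$ fixing $p$, $q$ and $O$. Hence $S\cong\Lambda*T$. Identify $\Lambda$ with the boundary of an $n$-simplex and $T$ with the boundary of an $(m+1)$-simplex. The join then triangulates $S$ with $d+3$ vertices. The *frame* $\Phi$ is the $n$-skeleton of this triangulation. It contains $T$ and $\Lambda$.

The following property of joins will give all the disjointness we need:
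$$B_1,B_2\subseteq D\text{ disjoint}\quad\Longrightarrow\quad B_1*Z_1\text{ and }B_2*Z_2\text{ disjoint}.\tag{2}$$

**Lemma 4 (linking lemma).** *If a continuous map $f:\Phi\to\mathbb R^d$ sends disjoint faces to disjoint sets, then $\mathrm{lk}(fT,f\Lambda)$ is odd.*

**Proof:** After a small perturbation, $f$ is PL and in general position.

Suppose $d=2n$. Then $\Phi$ is the $n$-skeleton of the $(2n+2)$-simplex without the face $\tau$ bounded by $\Lambda$. Extend $f$ over $\tau$ in general position. For any general position map of this skeleton into $\mathbb R^{2n}$, the total number of crossings between disjoint $n$-faces is odd (van Kampen 1933). Here every such crossing involves $\tau$, and the $n$-faces disjoint from $\tau$ are those of $T$.

Suppose $d=2n-1$. Then $\Phi$ is the $n$-skeleton of the $(2n+1)$-simplex without the two complementary faces bounded by $\Lambda$ and $T$. The map $f$ embeds the $(n-1)$-skeleton. For any PL embedding of that skeleton in $\mathbb R^{2n-1}$, the sum of the linking numbers of the boundaries of complementary $n$-faces, over unordered pairs, is odd. This is due to Conway and Gordon (1983) and Sachs (1983) for $n=2$, and to Lovász and Schrijver (1998) and Taniyama (2000) in general. Every pair other than $\{T,\Lambda\}$ bounds faces with disjoint images, and contributes $0$. ∎

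**Remark 2.** Theorem 1 fails for $2\le d\le2j+2$, already for finite networks. Attach an $n$-disc to $\Phi$ along $\Lambda$. Declare it apart from $T$, and declare disjoint faces of $\Phi$ apart. This pattern embeds in a Euclidean space of high dimension, so its network is consistent by the proof of Lemma 3(a). By Lemmas 4 and 3(b), the network has no solution in $\mathrm{Reg}_{d,n-1}$.

Our patterns will certify only equalities between counters, so we use machines without negative tests.

**Definition 7 (counter system).** Let $\mathcal V=\{\mathbf0,\mathbf1,x_1,x_2,x_3,x_1',x_2',x_3'\}$. The first five variables are *unprimed*, and we put $\mathbf0'=\mathbf0$ and $\mathbf1'=\mathbf1$. A *guard* is a set of equations of the forms $y=x$ and $y=x+1$, with $x,y\in\mathcal V$, that includes $\mathbf1=\mathbf0+1$. A *counter system* is a finite Büchi automaton whose transitions carry guards.

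An infinite path from the initial state is *feasible* if there are valuations $\nu_t:\mathcal V\to\mathbb Z$ such that, for all $t\geq 0$:

- $\nu_t(\mathbf0)=0$ and $\nu_t$ satisfies the $t$-th guard;
- $\nu_{t+1}(x)=\nu_t(x')$ for every unprimed $x$.

**Lemma 5.** *The existence of a feasible accepting path is $\Sigma^1_1$-hard. It is undecidable even if the only accepting state is a sink.*

**Proof:** It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with zero counters, has a computation that visits its initial location infinitely often (Harel, Pnueli and Stavi 1983; Alur and Henzinger 1994).

Keep the counters in $x_1,x_2$. Initialisation, copying, increments, decrements and zero tests are guards. To test $x_i>0$, set $x_3$ to $1$, increment it in a loop, and leave the loop under the guard $x_3=x_i$. (Michaliszyn (2026) uses a similar search for automata over strings.) Precede each decrement by this test. The looping states are not accepting, so an accepting path completes every test that it starts.

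For the second claim, reduce from the halting problem, giving the halting state a loop with guard $\{\mathbf1=\mathbf0+1\}$. ∎

**Definition 8 (pattern of a path).** The *block* $G$ is obtained from $\Phi$ by attaching the following new discs along their boundaries:

- a copy of $a*Z_1$, along $Z_1$; together with $b*Z_1$ it forms an $(m-1)$-sphere $E$;
- for each $x\in\mathcal V$, a *hand* $H_x$, which is a copy of $\gamma_0*Z_1$, along $E$;
- for each $x\in\mathcal V$, a copy $\tilde H_x$ of $\gamma_{1/2}*Z_1$, along $\{a,b'\}*Z_1$;
- for each test cycle listed below, a *witness*, which is an $n$-disc, along $\Lambda$.

Fix a triangulation of $G$ in which these discs, the faces of $\Phi$ and $T^\pm$ are subcomplexes. Take copies $G^0,G^1,\ldots$ of $G$. Connect $G^t$ to $G^{t+1}$ by the cylinders $\Lambda\times[t,t+1]$ and $E\times[t,t+1]$, triangulated without new vertices in the same way for every $t$.

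Orient the arcs as in Definition 6, and orient their joins with $Z_1$ accordingly. Then $\partial H_x=E$, and $T^+-T^-$ is a fundamental cycle of $T$. Let $C^t$ be the chain carried by $E\times[t,t+1]$ with boundary $E^{t+1}-E^t$. The *test cycles* at time $t$ are the following $m$-cycles, where the first three kinds lie in $G^t$. Given a path $\pi$, their being *active* depends on its $t$-th guard.

| | Test cycle | Active |
|---|---|---|
| (T1) | $H_y-H_x$ | if the guard contains $y=x$ |
| (T2) | $H_x+T^+-\tilde H_x$ | always |
| (T3) | $H_y+T^--\tilde H_x$ | if the guard contains $y=x+1$ |
| (T4) | $H^t_{x'}+C^t-H^{t+1}_x$, for $x$ unprimed | always |

The pattern $\Gamma_\pi$ is this complex with the following pairs declared apart, for every $t$:

- (A1) disjoint faces of $\Phi^t$;
- (A2) the cylinder $\Lambda\times[t,t+1]$ and each hand of $G^t$ or $G^{t+1}$;
- (A3) the witness of an active test cycle and each piece that occurs in that cycle.

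**Lemma 6 (simulation lemma).** *If $\pi$ is feasible, then $\Gamma_\pi$ has a tame drawing. If $\Gamma_\pi$ has a drawing, then $\pi$ is feasible.*

**Proof:** Suppose that $\pi$ is feasible, with valuations $\nu_t$. We first map $\Gamma_\pi$ into $S$. Map every copy of $\Phi$ and of $a*Z_1$ identically, and project the cylinders onto their bases. Extend by PL homeomorphisms
$$H^t_x\to\gamma_{\nu_t(x)}*Z_1,\qquad \tilde H^t_x\to\gamma_{\nu_t(x)+1/2}*Z_1.$$
Map each witness PL homeomorphically onto a disc $w*Z_2$, fixing its boundary $\Lambda$. For an inactive cycle, take $w=w_{0,1/2}$. For an active cycle, choose $w$ as follows.

- In (T1) and (T4), the two hands have the same value $r$, so all the pieces are mapped into $\gamma_r*Z_1$. Take $w=w_{r,1/2}$.
- In (T2), let $r=\nu_t(x)$. The arcs $\gamma_r$, $O^+$ and $\gamma_{r+1/2}$ lie in the strip $\{(rs+\theta,s):0\le\theta\le\frac12\}$. Take $w=w_{r,3/4}$.
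- In (T3), let $r=\nu_t(y)=\nu_t(x)+1$. The arcs $\gamma_r$, $O^-$ and $\gamma_{r-1/2}$ lie in the strip $\{(rs+\theta,s):-\frac12\le\theta\le0\}$. Take $w=w_{r,1/4}$.

Condition (A1) holds because each frame is embedded. Conditions (A2) and (A3) follow from (2). Every simplex of a block is PL embedded, and every simplex of a cylinder has the same image as a simplex of its base. Finally, the whole image is a countable union of polyhedra of dimension at most $n<d$, so it misses a point of $S$. Deleting that point gives a tame drawing in $\mathbb R^d$.

Conversely, let $f$ be any drawing. For an $m$-cycle $z$ whose image avoids $f\Lambda^t$, put $\lambda_t(z)=\mathrm{lk}(fz,f\Lambda^t)$. Using the pieces of $G^t$, define
$$c_t=\lambda_t(T^+-T^-),\qquad v_t(x)=\lambda_t(H_x-H_{\mathbf0}).$$
These numbers are defined by (A1) and (A2), and $c_t\ne0$ by Lemma 4. By (A3), $f\Lambda^t$ bounds in the complement of each active test cycle, so $\lambda_t$ vanishes on these cycles.

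If the $t$-th guard contains $y=x$, then (T1) gives $v_t(y)=v_t(x)$. If it contains $y=x+1$, subtracting (T2) from (T3) gives
$$v_t(y)=v_t(x)+c_t.$$
In particular, $v_t(\mathbf1)=c_t$.

Now let $x$ be unprimed. Subtracting (T4) for $\mathbf0$ from (T4) for $x$ gives the first equality in
$$v_t(x')=\lambda_t(H^{t+1}_x-H^{t+1}_{\mathbf0})=\lambda_{t+1}(H^{t+1}_x-H^{t+1}_{\mathbf0})=v_{t+1}(x).$$
The second holds because, by (A2), $f\Lambda^t$ and $f\Lambda^{t+1}$ are homologous in the complement of these hands.

Taking $x=\mathbf1$ shows that $c_t$ is a constant $c\neq0$. So the rational valuations $v_t/c$ satisfy all the conditions of feasibility. Rounding down preserves equations $y=x$ and $y=x+1$. Hence $\nu_t=\lfloor v_t/c\rfloor$ shows that $\pi$ is feasible. ∎

**Theorem 2.** *Let $d\ge2$ and $\mathrm{Ball}_d\subseteq\mathcal D\subseteq\mathrm{Reg}_{d,\lceil d/2\rceil-1}$. Consider nondeterministic word automata that use only the relations DC and NTPP.*

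1. *Nonemptiness over $\mathcal D$ is $\Sigma^1_1$-hard, with look-ahead $1$ and a number of features that depends only on $d$.*
2. *Under the same bounds, it is undecidable even if the only accepting state is a sink.*
3. *It is $\Sigma^1_1$-hard with a single feature and a look-ahead that depends only on $d$.*

**Proof:** Assign to time $t$ the simplices of $G^t$ and those simplices of the two cylinders over $[t,t+1]$ that are not in $G^{t+1}$. Their number $\kappa$ depends only on $d$. Use $\kappa$ features, whose values at position $t$ stand for these simplices.

Given a counter system, keep its states and transitions. Replace the guard of each transition by the NTPP constraints between the simplices of the current time and their proper faces, together with the DC constraints (A1)–(A3) for that guard. These constraints mention only the current and the next position.

Along a path $\pi$, the resulting automaton imposes exactly the network $N(\Gamma_\pi)$. By Lemmas 3 and 6, this network has a solution in $\mathcal D$ if and only if $\pi$ is feasible. Lemma 5 now gives 1 and 2.

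For 3, spread the $\kappa$ values of a position over $\kappa$ consecutive positions. Replace each transition by a sequence of $\kappa$ transitions, the first of which carries all the constraints. ∎

**Corollary 2.** *Let $d\ge1$ and $j\ge0$. Over $\mathrm{Reg}_{d,j}$ and over $\mathrm{Pol}_{d,j}$, nonemptiness of Büchi alternating automata is decidable if $d=1$ or $d\ge2j+3$, and is $\Sigma^1_1$-complete otherwise. Over the PL $d$-balls and over the topological $d$-balls of $\mathbb R^d$, it is decidable if $d=1$ and $\Sigma^1_1$-complete otherwise.*

**Proof:** For $d=1$ all these domains consist of the intervals of Lemma 1. Corollary 1 gives the other decidable cases, and Theorem 2 gives hardness.

For membership in $\Sigma^1_1$, code a compact region by a nonempty bounded family of open rational cubes, the region being the closure of their union. The RCC8 atoms are arithmetical in the codes. So is $j$-connectedness of the interior, since for an open set it can be tested on PL maps with rational vertices. Being a polyhedron, a PL ball or a topological ball is a $\Sigma^1_1$ property of the code: one guesses the simplices or an embedding of the cube.

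The histories of a run form a finitely branching tree, so acceptance is arithmetical by König's lemma. The existence of a coded input tree with an accepting run is therefore a $\Sigma^1_1$ statement. ∎

## 6 Conclusion and future work

We have classified the emptiness problem of Büchi automata with RCC8 constraints by the dimension of the space and the connectedness of the objects. From dimension $2j+3$ on, requiring $j$-connected interiors does not change which countable networks can be solved. In dimensions $2$ to $2j+2$, the same requirement lets a scene of bounded size hold integer counters.

Two questions remain open. Our reduction uses the acceptance condition to end the searches of Lemma 5, and we do not know whether emptiness over balls is decidable when every state is accepting. We also do not know whether the polyhedra of Theorem 1 can always be chosen to be manifolds with boundary.
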